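\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\one}{\mathbf 1}
\newcommand{\HH}{\mathcal H}
\newcommand{\td}{\tilde\delta}
\newcommand{\eps}{\varepsilon}
\newcommand{\fl}[1]{\lfloor #1\rfloor}
\DeclareMathOperator{\supp}{supp}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\begin{document}

\title[Stability of monotone birth-and-death processes]
{The second vector field and exact stability conditions for monotone
birth-and-death processes with $0$-homogeneous rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider birth-and-death processes in any dimension whose rates are
$0$-homogeneous and monotone: a longer queue can only raise the arrival rates
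and lower the service rates of the others. The rates are bounded and piecewise
continuous on rational polyhedral cones, and the birth rates are bounded away
from zero.

We first construct the second vector field, that is, the large-scale velocity of
the process, at every direction whose empty queues are stable when the other
queues are saturated. We then show that the process is exponentially ergodic if
and only if, in one such direction, all the non-empty queues decrease.
Otherwise, raising all the birth rates by any amount makes it escape at linear
speed. If no saturated subsystem is critical, which is the case for almost every
vector of constant birth rates, the fluid limit is deterministic and follows the
second vector field.
\end{abstract}

\maketitle

\section{Introduction}

Let $X$ be a birth-and-death process on $\Z_+^N$ whose birth rates
$\lambda_i(x)$ and death rates $\phi_i(x)$ depend only on the direction of $x$.
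Such $0$-homogeneous rates describe queues that share a resource according to
their relative lengths, such as interfering radio cells, coupled processors, or
servers fed by a load balancer. They are often discontinuous, both where a queue
empties and where two queues change order. On a discontinuity, the large-scale
velocity of $X$ is not the drift $\delta=\lambda-\phi$ but an average of nearby
drifts, called the second vector field $\td$.

Jonckheere and Shneer \cite{JS} found the stability region for piecewise
constant rates in dimension $2$, where a linear equation determines $\td$. They
asked for a systematic description of $\td$ and of the stability conditions in
higher dimensions. We answer this question, in every dimension, for
\emph{monotone} rates whose discontinuities lie on rational hyperplanes.
Monotone means that $\lambda_i$ increases and $\phi_i$ decreases with the length
of every other queue. The wireless, coupled-processor and load-balancing
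examples of \cite{JS} are of this kind.

\medskip

The classical approach to discontinuous drifts attaches an induced Markov chain
to each face of the state space and, when this chain is ergodic, averages the
drift against its stationary law \cite{FMM}. For rates that are constant on the
faces of the orthant, it leads to a classification up to dimension $4$
\cite{IM}. Trajectories may however branch at random on non-ergodic faces or
spiral outwards, and for general constrained walks stability is undecidable
\cite{Ga}. Fluid limits \cite{Dai} give sufficient conditions in any dimension,
but one has to identify them first, and the balance equations do not do so where
many cones meet.

Stochastic comparison is the other main tool. The idea of saturating some of the
queues goes back to \cite{RE,Sz}; see also \cite{BF}. The closest result to ours
is that of Borst, Jonckheere and Leskel\"a \cite{BJL}. For constant birth rates
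and monotone death rates with uniform limits at infinity, they obtain the
stability region, up to its boundary, by adding the queues one at a time. But a
$0$-homogeneous function has a limit as all the queues grow only if it is
constant in the open orthant. Rates that depend on proportions have been treated
in particular models, for instance in \cite{FM,SBF,SS}.

\medskip

We prove three results, under the assumptions listed in
Section~\ref{sec:model}. Throughout, \emph{stable} means exponentially ergodic.
Call a direction $x\ne0$ \emph{regular} if the queues that are empty at $x$ form
a stable system when the others are saturated. This is a stability question in
lower dimension.

First, the process has a deterministic velocity $\td(x)$ at every regular
direction, and this velocity is the mean drift of an ergodic induced chain
(Theorem~\ref{thm:field}).

Second, $\td$ decides stability (Theorems~\ref{thm:stab} and~\ref{thm:one}):
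\begin{align*}
X\text{ is stable}
&\iff \sup_{x\text{ regular}}\ \min_{i:\,x_i>0}\td_i(x)<0\\
&\iff \max_{i:\,x_i>0}\td_i(x)<0\ \text{ for some regular }x.
\end{align*}
The threshold is sharp: for constant birth rates, $X$ escapes at linear speed
outside the closure of the stability region. We do not classify the recurrence
of $X$ on the boundary of this region, which has measure zero.

Third, if no saturated subsystem is critical, the fluid limit from every initial
state is deterministic and solves $\dot x=\td(x)$. In that case $X$ is unstable
exactly when $\td$ points straight outwards along some ray
(Theorem~\ref{thm:fluid}). Thus the geometric picture of \cite{JS} persists in
all dimensions. Without monotonicity, the criteria above fail already in
dimension $3$.

The proofs rest on one observation. Near a ray, homogeneity becomes invariance
under a translation, and an order-preserving map that commutes with a positive
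translation is non-expansive in a supremum norm \cite{CT}. This excludes
branching. A theorem on periods of non-expansive maps \cite{LS,LN} then excludes
rotation around the ray. The resulting statement is a stochastic relative of
Kohlberg's theorem on invariant half-lines \cite{Ko}, and the two stability
criteria are analogues of the Collatz--Wielandt formulas \cite{LN}.

\medskip

Section~\ref{sec:model} sets up the model and the basic estimates.
Section~\ref{sec:field} constructs the second vector field,
Section~\ref{sec:stab} proves the first criterion, and Section~\ref{sec:fluid}
treats fluid limits and the second criterion. Examples and open questions are in
Sections~\ref{sec:ex} and~\ref{sec:concl}.

\section{The model}\label{sec:model}

We write $[N]=\{1,\dots,N\}$, $\one=(1,\dots,1)$, $|x|=\max_i|x_i|$,
$\supp x=\{i:x_i\ne0\}$ and $x_J=(x_j)_{j\in J}$. Inequalities, suprema and
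integer parts of vectors are taken coordinatewise. A Markov chain is
\emph{stable} if it is irreducible and its return times have a finite
exponential moment.

The process $X$ jumps from $x$ to $x+e_i$ at rate $\lambda_i(x)$ and to $x-e_i$
at rate $\phi_i(x)$. The rates are non-negative $0$-homogeneous functions on
$\R_+^N$, and $\phi_i(x)=0$ when $x_i=0$. We call $X$ \emph{admissible} if the
following hold.

\begin{itemize}
\item[(B)] The rates are bounded, and the birth rates are bounded away from $0$.
\item[(M)] If $x\le y$ and $x_i=y_i$, then $\lambda_i(x)\le\lambda_i(y)$ and
$\phi_i(x)\ge\phi_i(y)$.
\item[(R)] There is a finite set $\HH$ of linear forms with integer
coefficients, containing the coordinates, whose signs ($+$, $-$ or $0$) divide
$\R_+^N$ into \emph{cells}. On each cell, the rates are uniformly continuous
functions of the ratios $x_j/(x_j+x_k)$, $j,k\in\supp x$.
\end{itemize}

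Condition (R) holds if the rates on each cell extend continuously to its closure
minus the origin, in particular if they are piecewise constant. It also allows
rates such as $x_1/(x_1+x_2)$ in dimension $3$. \emph{From now on $X$ is
admissible.}

\subsection{Saturated subsystems}

For $\emptyset\ne J\subseteq[N]$, let $X^{[J]}$ be the process on $\Z_+^J$ whose
rates are the limits of $\lambda_j,\phi_j$, $j\in J$, as all the coordinates
outside $J$ tend to infinity. The limits exist by (M), and a subsystem of a
subsystem is a subsystem of $X$.

\begin{lemma}\label{lem:sat}
The process $X^{[J]}$ is admissible. For $j\in J$, the difference between the
rates of $X$ at $x$ and those of $X^{[J]}$ at $x_J$ tends to $0$ uniformly as
$|x_J|/\min_{k\notin J}x_k\to0$.
\end{lemma}

\begin{proof}
Homogeneity, (B) and (M) pass to the limit. Fix $a\in(0,\infty)^{J^c}$ such that
$h(0,a)\ne0$ for every $h\in\HH$ that involves a coordinate outside $J$. If
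$|y|/M$ is small, the cell of $(y,Ma)$ is determined by the signs at $y$ of the
remaining forms. The ratios between $J$ and $J^c$ are then close to $0$ or $1$,
and the other ratios do not depend on $M$. This gives (R) for the limit, and
uniform convergence along the points $(y,Ma)$. By (M), the rates at a general
$x$ lie between the limit and the rates at $(x_J,Ma)$ with
$M=\min_{k\notin J}x_k/|a|$.
\end{proof}

We say that $J$ is \emph{stable} if $X^{[J]}$ is stable or $J=\emptyset$. A point
$x\ne0$ is \emph{regular} if its zero set $\{j:x_j=0\}$ is stable.

\subsection{Tangent walks}

Fix $x\ne0$, with support $I$ and zero set $J$. The \emph{tangent walk} at $x$
is the process $Y$ on $\Z^I\times\Z_+^J$ whose rates at $y$ are the limits, as
$\eps\downarrow0$, of the rates of $X$ at $x+\eps y$. By (R) these limits exist
and depend only on $y_J$ and on the signs at $y$ of the forms that vanish at
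$x$. In particular they are the same at $y$ and at $y-x$. If $y$ is close to
$x$, the points $x+\eps(y-x)$, $0<\eps\le1$, lie in one cell and have nearly the
same ratios. Hence for every $\eta>0$ there is $r>0$ such that, for all $n>0$,
\begin{equation}\label{eq:tangent}
\text{the rates of $X$ and $Y$ differ by at most $\eta$ on }
\{y:|y-nx|\le rn\}.
\end{equation}
By Lemma~\ref{lem:sat}, $Y_J$ is a copy of $X^{[J]}$.

More generally, a \emph{cone walk} is a birth-and-death process $Y$ on
$\Z^I\times\Z_+^J$, $I\ne\emptyset$, which satisfies (B) and (M) and has the
following properties.
\begin{itemize}
\item Its rates depend only on $y_J$ and on the signs of finitely many integer
forms, which include the coordinates $y_j$, $j\in J$.
\item The common kernel $V$ of these forms contains a vector $u\in\Z_+^N$ with
support $I$.
\item $Y_J$ is by itself an admissible process, if $J\ne\emptyset$.
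\end{itemize}
A tangent walk is a cone walk, with $u$ any integer point of the cell of $x$. The
rates of a cone walk are invariant under $V\cap\Z^N$, so $Y$ modulo this lattice
is a Markov chain $\bar Y$. For an admissible process we put $I=\emptyset$,
$V=\{0\}$, $u=0$ and $\bar X=X$.

\subsection{Comparison}

Let $Z$ be an admissible process or a cone walk. We drive all processes by the
same Poisson points. Each possible jump has a unit-intensity Poisson process on
$\R_+\times[0,\Lambda]$, where $\Lambda$ bounds the rates, and a point $(t,a)$
triggers the jump if $a$ is below the current rate.

Let $Z'$ be another process, not necessarily Markov. Suppose that up to some
time its birth rates are at least, and its death rates at most, those that $Z$
would have in the state $Z'(t)$. Then $Z(0)\le Z'(0)$ implies $Z\le Z'$ up to
that time. Indeed, the order could only be broken in a coordinate where the two
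processes agree, and (M) prevents this. The same holds with the inequalities
reversed. In particular, the process $Z^y$ started at $y$ increases with $y$,
and $X_J\le X^{[J]}$ for equal initial states.

For small $\alpha,\beta$, let $Z[\alpha,\beta]$ have birth rates
$\lambda_i+\alpha$ and death rates $(\phi_i+\beta)^+$, deaths out of the state
space being still forbidden. It is again admissible, or a cone walk. Let $P$ be
the law of $Z$, and $P'$ that of $Z[\eta,0]$ or $Z[\eta,-\eta]$, with rates $q$
and $q'$. The density $dP'/dP$ on $[0,t]$ has second moment at most
$\exp(t\sup\sum(q'-q)^2/q)$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:girsanov}
P'(A)\le e^{C\eta t}P(A)^{1/2}
\end{equation}
for every event $A$ determined by time $t$. Here and below, $c$ and $C$ are
positive constants that may change from line to line.

\subsection{Upper and lower fluid maps}

Events indexed by a real parameter $n$ hold \emph{with overwhelming probability}
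(w.o.p.) if they fail with probability at most $e^{-cn}$ for all large $n$. Fix
$L$ such that an interval of length $sn$ contains at most $Lsn$ Poisson points
w.o.p., for each $s>0$. For $x\in\R^I\times\R_+^J$ and $t\ge0$, define
\begin{align*}
\Phi^+_t(x)_i&=\inf\{a: Z_i^{\fl{nx}}(nt)\le na\ \text{ w.o.p.}\},\\
\Phi^-_t(x)_i&=\sup\{a: Z_i^{\fl{nx}}(nt)\ge na\ \text{ w.o.p.}\},
\end{align*}
and put $v^\pm(Z)=\Phi_1^\pm(0)$.

\begin{lemma}\label{lem:phi}
\begin{enumerate}[(i)]
\item We have $\Phi^-\le\Phi^+$ and $\Phi_0^\pm(x)=x$. Both maps are
non-decreasing in $x$ and $L$-Lipschitz in $t$, and
$\Phi^\pm_{at}(ax)=a\Phi^\pm_t(x)$ for $a>0$. They commute with translations by
$V$.
\item For all $x,t$ and $\eps>0$ there is $\eta>0$ such that w.o.p., uniformly
in $|y-nx|\le\eta n$,
\[
\Phi^-_t(x)-\eps\one\le Z^y(nt)/n\le\Phi^+_t(x)+\eps\one .
\]
In particular $\Phi_t^+$ is upper and $\Phi_t^-$ is lower semicontinuous.
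\item $\Phi^+_{t+s}\le\Phi^+_s\circ\Phi^+_t$ and
$\Phi^-_{t+s}\ge\Phi^-_s\circ\Phi^-_t$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Only the last assertion needs comment. Since $V$ is rational, for $w\in V$
the vector $\fl{n(x+w)}-\fl{nx}$ differs from a point of $V\cap\Z^N$ by a vector
between $-Cu$ and $Cu$. Now use monotonicity.

(ii) For all small $\eta$, the bound
$Z^{\fl{nx}}(n(t+\eta))\le n(\Phi_t^+(x)+\eps\one)$ fails with probability at
most $e^{-cn}$, where $c$ does not depend on $\eta$. By (B), with probability at
least $e^{-C\eta n}$ the interval $[0,\eta n]$ contains no death and at least
$\eta n+1$ births in each coordinate. The process is then above $y$ at time
$\eta n$. So the upper bound for $Z^y$ fails with probability at most
$e^{(C\eta-c)n}$, and we take $\eta<c/C$.

For the lower bound, let $\kappa>0$ and $K>|x|$. If $\eta$ is small, then
$y\ge\fl{n(1-\kappa)x}-\lceil\kappa Kn\rceil u$. It remains to note that
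$\Phi_t^-((1-\kappa)x)=(1-\kappa)\Phi^-_{t/(1-\kappa)}(x)\to\Phi_t^-(x)$ as
$\kappa\to0$.

(iii) Apply (ii), monotonicity and the Markov property at time $nt$.
\end{proof}

We shall often argue \emph{by continuation}: a closed subset of $[0,\infty)$
that contains $0$ and a right neighbourhood of each of its points is all of
$[0,\infty)$.

\begin{lemma}\label{lem:test}
\begin{enumerate}[(i)]
\item If $\bar Z$ is stable, with stationary law $\pi$, then the mean drift
$v=\sum_y\pi(y)\delta(y)$ of $Z$ lies in $V$, and $v^+(Z)=v^-(Z)=v$.
\item Let $\bar Z$ be irreducible. Suppose that for some $T$, the process
started at distance $n$ from $V$ comes within $n/2$ of $V$ by time $Tn$ w.o.p.,
uniformly in the starting point. Then $\bar Z$ is stable.
\item For an admissible $X$, the following are equivalent: $X$ is stable;
$\Phi_T^+(\one)=0$ for some $T$; $|\Phi_T^+(\one)|\le1/4$ for some $T$.
Stability is preserved if the birth rates are lowered, subject to (B) and (M),
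or all raised by a small enough constant.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Cut the path from $0$ at the jumps that land in $V$. The cycles are i.i.d.,
their increments lie in $V$, and their lengths and numbers of jumps have
exponential moments. The mean increment is $v$ times the mean length. Apply
Cram\'er's bound.

(ii) Let $d$ be the distance to $V$, and let $\sigma$ be the minimum of $Tn$ and
the first time when $d\le n/2$. On the event of failure we use the
Cauchy--Schwarz inequality and a Poisson bound on the number of jumps. For small
$\kappa>0$ and all $n\ge n_0$, this gives
\[
E\,e^{\kappa d(Z(\sigma))+\kappa\sigma/(4T)}
\le e^{\kappa n/4}\big(e^{\kappa n/2}+e^{-cn/2+C\kappa n}\big)\le e^{\kappa n}.
\]
By iteration, the hitting time of $\{d\le n_0\}$ has an exponential moment. This
set is finite for $\bar Z$, so $\bar Z$ is stable.

(iii) Let $X$ be stable. From $0$, it goes straight up to $\fl{n\one}$ with
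probability at least $e^{-Cn}$. As the return time has an exponential tail,
$X^{\fl{n\one}}$ hits $0$ by time $Tn$ w.o.p.\ if $T$ is large. From then on it
equals $X^0$, so $\Phi_T^+(\one)=0$ by (i).

Conversely, let $|\Phi_T^+(\one)|\le1/4$. If all the death rates vanished at a
state $y\ne0$, then by (M) the process started at a multiple of $y$ would stay
above it, which is impossible. So $0$ can be reached from every state, $X$ is
irreducible, and (ii) applies. The last assertion follows by comparison and from
\eqref{eq:girsanov}.
\end{proof}

Since $X_J\le X^{[J]}$, it follows from Lemma~\ref{lem:test}(i) that
\begin{equation}\label{eq:stay}
\text{if $J$ is stable and $x_J=0$, then $\Phi_t^+(x)_J=0$ for all $t$.}
\end{equation}

\section{The second vector field}\label{sec:field}

\subsection{Induced chains}

Let $Y$ be a cone walk, and identify $\R^I$ with $\{y:y_J=0\}$. The signs of the
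forms divide $\R^I$ into relatively open cones, which we call \emph{faces}. The
smallest one is $V$. Every face $G$ satisfies $G+V=G$ and
$G+\overline G\subseteq G$.

Let $Y_G$ be the walk whose rates at $y$ are those of $Y$ at $y+Mz$, for $z\in G$
and $M$ large. In other words, we freeze the signs of the forms that do not
vanish on $G$. This is a cone walk with the same $I$, $u$ and $Y_J$, and with $V$
replaced by the span of $G$. Its quotient $\bar Y_G$ is the \emph{induced chain}
of $G$, as in \cite{FMM}. We call $G$ \emph{ergodic} if this chain is stable,
and then denote its mean drift by $v_G$. An ergodic face is \emph{outgoing} if
$v_G\in\overline G$.

\begin{theorem}\label{thm:field}
Let $X$ be admissible and let $x$ be regular. The tangent walk at $x$ has an
outgoing face $G$, and the vector $\td(x):=v_G$ is the same for all such faces.
Moreover,
\begin{equation}\label{eq:local}
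\Phi^\pm_s(x)=x+s\,\td(x)+o(s)\qquad\text{as }s\downarrow0 .
\end{equation}
\end{theorem}

Thus, for every $\eps>0$ and all small $s$, the point $X^{\fl{nx}}(ns)/n$ is
w.o.p.\ within $\eps s$ of $x+s\td(x)$. Clearly $\td$ is $0$-homogeneous.

\subsection{The velocity of a cone walk}

We use the following theorem on non-expansive maps, which goes back to Weller,
Nussbaum and Sine; see \cite{LS} and \cite[Chapter~4]{LN}.

\smallskip
\noindent\emph{For each $d$ there is an integer $p_d$ with the following
property. If $\Omega\subset\R^d$ is compact and $g:\Omega\to\Omega$ is
non-expansive in the supremum norm, then for each $y\in\Omega$ there is
$1\le p\le p_d$ such that $g^{kp}(y)$ converges as $k\to\infty$.}

\begin{proposition}\label{prop:cone}
Let $Y$ be a cone walk with $Y_J$ stable or $J=\emptyset$. Then $Y$ has an
outgoing face, and $v^+(Y)=v^-(Y)=v_G$ for every outgoing face $G$.
\end{proposition}

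\begin{proof}
Here $\Phi^\pm$ refer to $Y$. By Lemma~\ref{lem:test}(i), these maps send $\R^I$
into itself. They preserve the order and commute with translations along $u$.
Hence they are non-expansive on $\R^I$ for the norm
$\|y\|=\max_{i\in I}|y_i|/u_i$.

If $y$ lies in a face $F$, the walks $Y$ and $Y_F$ have the same rates within
distance $rn$ of $ny$, for some $r>0$. Therefore
\begin{equation}\label{eq:face}
\Phi_s^\pm(y)=y+s\,v^\pm(Y_F)\qquad\text{for small }s.
\end{equation}
This identity does not use the stability of $Y_J$.

Let $G$ be outgoing and $z\in G$. The half-line $z+tv_G$ stays in $G$. By
\eqref{eq:face}, Lemmas~\ref{lem:test}(i) and~\ref{lem:phi}(iii), and
continuation, $\Phi_t^\pm(z)=z+tv_G$ for all $t$. Letting $z\to0$ gives
$v^\pm(Y)=v_G$.

We prove existence by induction on the codimension of $V$ in $\R^I$. Let $y$ lie
in a face $F\ne V$. The faces of $Y_F$ correspond to the faces of $Y$ whose
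closure contains $y$, and have the same induced chains. So the induction
hypothesis and \eqref{eq:face} give the following, which is void in codimension
$0$:
\begin{equation}\label{eq:ind}
\begin{gathered}
\text{each $y\in\R^I\setminus V$ lies in the closure of an ergodic face $G$}\\
\text{such that $\Phi^\pm_s(y)=y+sv_G$ for small $s$.}
\end{gathered}
\end{equation}
By continuation, for every $y\in\R^I$ the paths $\Phi_t^+(y)$ and $\Phi_t^-(y)$
coincide up to and including the time when they hit $V$. There are two cases.

\smallskip
\emph{Case 1: each of these paths comes within distance $1/4$ of $V$.}
We show that $V$ is ergodic; it is then outgoing, by Lemma~\ref{lem:test}(i).
The chain $\bar Y$ is irreducible, because $Y_J$ is irreducible and because,
modulo $u$, any move in $\Z^I$ can be made by births.

Start at distance $n$ from $V$. After a translation, the starting point has norm
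at most $n+C$. By Lemma~\ref{lem:test}(iii) there are $T$ and $K$ such that, for
every $\eta>0$, w.o.p.\ $|Y(Tn)|\le Kn$ and $|Y_J(Tn)|\le\eta n$. By
Lemma~\ref{lem:phi}(ii), each $y\in\R^I$ has a neighbourhood $U$ in
$\R^I\times\R_+^J$ and a time $t$ such that the walk started in $nU$ is w.o.p.\
within $n/2$ of $V$ at time $nt$. Finitely many of these neighbourhoods cover
$\{|y|\le K,\ |y_J|\le\eta\}$ for some $\eta>0$. So Lemma~\ref{lem:test}(ii)
applies.

\smallskip
\emph{Case 2: some path $y(t)=\Phi_t^\pm(y)$ stays at distance at least $1/4$
from $V$.} We have $\Phi_s^-(y(t))\le y(t+s)\le\Phi_s^+(y(t))$, and the outer
terms agree until they hit $V$. Hence $\Phi_s^\pm(y(t))=y(t+s)$ for all $s,t$.
Put $v=v^+(Y)$. As $\Phi_t^+(0)=tv$, non-expansiveness gives
\[
\|y(t)-tv\|\le\|y\|\qquad\text{for all }t .
\]

Suppose that $v\notin V$. Then
\[
\Phi_s^+(v)=\lim_{t\to\infty}\Phi_s^+(y(t)/t)=\lim_{t\to\infty}y(t+st)/t=(1+s)v .
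\]
So \eqref{eq:ind}, applied at $v$, gives an ergodic face with
$v_G=v\in\overline G$.

Suppose that $v\in V$. The path $w(t)=y(t)-tv$ is bounded and Lipschitz. The
non-expansive map $g_s=\Phi_s^+-sv$ sends $w(t)$ to $w(t+s)$, so it preserves
the closure of this path. Rescale the coordinates by $u$ and apply the theorem
quoted above. It shows that $w(kps)$ converges as $k\to\infty$ for some
$p\le p_{|I|}$. The set of limit points of $w$ therefore has diameter at most
$Cp_{|I|}s$. Since $s$ is arbitrary, $w(t)$ converges to a point
$w_\infty\notin V$, which is fixed by every $g_s$. Now \eqref{eq:ind}, applied
at $w_\infty$, gives an ergodic face with $v_G=v\in V\subseteq\overline G$.
\end{proof}

\subsection{Perturbation of the rates}

\begin{lemma}\label{lem:pert}
Let $Y$ be as in Proposition~\ref{prop:cone}, with velocity $v$, and let
$\eps>0$. For all small $\eta>0$,
\[
v^+(Y[\eta,-\eta])\le v+\eps\one,\qquad v^-(Y[-\eta,\eta])\ge v-\eps\one .
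\]
\end{lemma}

\begin{proof}
The first bound follows from \eqref{eq:girsanov}. The second needs another
argument, since death rates may vanish. Let $G$ be outgoing, put
$\kappa=\eps/|u|$, and define $m(y)=\min_{i\in I}\fl{y_i/u_i}$. Every state $y$
satisfies $y\ge m(y)u$.

By Lemma~\ref{lem:test}(i), $Y_G^0(t)/t\to v$ in $L^1$. So we can fix a large
$t$ and an integer point $w$ of the span of $G$, at bounded distance from $tv$,
such that
\[
w\ge t(v-\kappa u/2),\qquad E\,m(Y_G^0(t)-w)>-\kappa t/2 .
\]
By dominated convergence, the second inequality also holds for
$Y'=Y_G[-\eta,\eta]$ if $\eta$ is small. The rates of $Y'$ are invariant under
$w$ and $u$. By monotonicity, $Y'$ started at $0$ satisfies
$Y'(kt)\ge kw+S_ku$, where $S_k$ is a sum of $k$ independent copies of
$m(Y'(t)-w)$. These have exponential moments, so $v^-(Y')\ge v-\kappa u$.

Since $u\in V$, the vector $v-\kappa u$ lies in $\overline G$. By
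\eqref{eq:face} and continuation, the lower map of $Y[-\eta,\eta]$ satisfies
$\Phi_1^-(z)\ge z+v-\kappa u$ for all $z\in G$. The face $G$ contains points
$z\le0$ arbitrarily close to $0$, and the bound follows by monotonicity.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:field}]
Proposition~\ref{prop:cone} applies to the tangent walk $Y$ and gives the first
assertion. Given $\eps$, take $\eta$ from Lemma~\ref{lem:pert} and $r$ from
\eqref{eq:tangent}. Start all processes at $\fl{nx}$. If $Ls<r$, then w.o.p.\
$Y[-\eta,\eta]\le X\le Y[\eta,-\eta]$ on $[0,ns]$. As $x\in V$, we obtain
$|\Phi_s^\pm(x)-x-s\td(x)|\le\eps s$.
\end{proof}

\section{Stability and instability}\label{sec:stab}

Say that $X$ \emph{escapes} if $v^-(X)\ne0$. By monotonicity and the
Borel--Cantelli lemma, some coordinate then satisfies $\liminf X_i(t)/t>0$
almost surely, from every initial state. Put
\[
\rho=\sup_{x\text{ regular}}\ \min_{i\in\supp x}\td_i(x).
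\]

\begin{theorem}\label{thm:stab}
An admissible process $X$ is stable if and only if $\rho<0$. If $\rho>0$, it
escapes. If $\rho\ge0$, then $X[\eps,0]$ escapes for every $\eps>0$.
\end{theorem}

\subsection{Stability conditions}

\begin{lemma}\label{lem:sub}
If $X$ is not stable, there is $z\in\R_+^N$, $z\ne0$, with $\Phi_s^+(z)\ge z$
for all $s$.
\end{lemma}

\begin{proof}
If $v=v^+(X)\ne0$, take $z=v$, since $\Phi_s^+(v)\ge\Phi_{1+s}^+(0)=(1+s)v$.
Assume now that $v=0$, and let $y(t)=\Phi_t^+(\one)=t\Phi_1^+(\one/t)$. By upper
semicontinuity $y(t)=o(t)$, and by Lemma~\ref{lem:test}(iii) $|y(t)|>1/4$ for
all $t$. Recall that $y(t+s)\le\Phi_s^+(y(t))$.

If $y$ is bounded, then $z_T=\sup_{t\ge T}y(t)$ decreases to some $z\ne0$, and
$\Phi_s^+(z_T)\ge z_{T+s}\ge z$. Upper semicontinuity gives the claim.

If $y$ is unbounded, let $z_T=\sup_{t\le T}y(t)$ and $M=|z_T|\to\infty$. Then
\[
z_T\le\Phi^+_{sM}(z_T)+\sup_{t\le sM}y(t)=M\Phi_s^+(z_T/M)+o(M).
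\]
Any limit point $z$ of $z_T/M$ has the required property.
\end{proof}

The point $z$ need not be regular. We repair this by adding smaller scales.

\begin{proposition}\label{prop:suff}
If $X$ is not stable, then $\rho\ge0$.
\end{proposition}

\begin{proof}
We use induction on $N$. Let $z$ be given by Lemma~\ref{lem:sub}, and let $J$ be
its zero set. If $J$ is stable, which is always the case for $N=1$, then $z$ is
regular and $\td(z)\ge0$ by \eqref{eq:local}.

Otherwise fix $\eps>0$. By the induction hypothesis, $X^{[J]}$ has a regular
point $y\in\R_+^J$ whose tangent walk $Y$ has velocity at least $-\eps$ on
$\supp y$. For $\kappa>0$, the point $x=z+\kappa y$ is regular for $X$, since
its zero set is that of $y$ in $J$.

For $i\in\supp z$ we have $\Phi_s^+(x)_i\ge\Phi_s^+(z)_i\ge x_i$, so
$\td_i(x)\ge0$. To treat $\supp y$, take $\eta$ from Lemma~\ref{lem:pert} for
$Y$. If $\kappa$ is small, Lemma~\ref{lem:sat} and \eqref{eq:tangent} show that
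near the ray of $x$ the rates of $X_J$ are within $\eta$ of those of $Y$. So
$X_J$ dominates $Y[-\eta,\eta]$ there, and $\td_i(x)\ge-2\eps$ for
$i\in\supp y$. Hence $\rho\ge-2\eps$.
\end{proof}

\subsection{Instability conditions}

\begin{lemma}\label{lem:esc}
Suppose that $z\ne0$, $a>0$ and $\Phi_s^-(z)\ge(1+2as)z$ for all small $s$. Then
$X$ escapes.
\end{lemma}

\begin{proof}
Fix such an $s$ with $3Ls<\min_{i\in\supp z}z_i$, and let $m_k=m_0(1+as)^k$ with
$m_0$ large. An \emph{attempt} begins with a unit of time, which succeeds if $X$
ends above $\fl{m_0z}$. It continues with stages $k=0,1,\dots$ of lengths
$sm_k$. Stage $k$ succeeds if $X$ stays above $m_kz/2$ and ends above
$\fl{m_{k+1}z}$. After any failure a new attempt begins.

Whatever the past, the first step succeeds with probability bounded below, by
(B). By monotonicity, stage $k$ fails with conditional probability at most
$e^{-cm_k}$, and the attempt has then lasted at most $Cm_k$. So an attempt never
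fails with probability at least some $p>0$, and its duration $D$ satisfies
$E[e^{\kappa D};D<\infty]\le1-p/2$ for small $\kappa>0$. The total duration of
the failed attempts thus has an exponential moment, and is less than $n/2$
w.o.p. In that case time $n$ falls in a successful stage with $m_k\ge cn$, so
$X(n)\ge cnz/2$.
\end{proof}

\begin{proposition}\label{prop:nec}
If $\rho\ge0$, then for every $\eps>0$ there is $\beta>0$ such that
$X[\eps,\beta]$ escapes.
\end{proposition}

\begin{proof}
Fix an integer point $u$ in each cell. Let $Z$ be a cone walk whose rates are
bounded by $\Lambda$ and invariant under one of these vectors $u$. Construct
$Z'=Z[\eps,0]$ by adding independent extra births at rate $\eps$. Call a unit
time interval \emph{good} if it contains none of the original Poisson points and
at least $u_i$ extra births in each coordinate $i$. Its probability is at least
some $\gamma>0$ that depends only on $\eps$, $\Lambda$ and the finitely many
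vectors $u$. Let $B_k$ be the number of good intervals among the first $k$. By
monotonicity, invariance under $u$ and induction, $Z'(k)\ge Z(k)+B_ku$. Hence
\begin{equation}\label{eq:gain}
v^-(Z[\eps,0])\ge v^-(Z)+\gamma u .
\end{equation}

Choose a regular $x$ with $\td(x)\ge-\gamma/3$ on $\supp x$, and let $Y$ be its
tangent walk. By Lemma~\ref{lem:pert} there is $\eta>0$ such that
$v^-(Y[-\eta,\eta])\ge-2\gamma/3$ on $\supp x$. By \eqref{eq:gain},
$v^-(Y[\eps-\eta,\eta])\ge\gamma/3$ on $\supp x$. By \eqref{eq:tangent}, the
process $X[\eps,\eta/2]$ dominates $Y[\eps-\eta,\eta]$ near the ray of $x$. It
therefore satisfies the hypothesis of Lemma~\ref{lem:esc} with $z=x$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stab}]
If $\rho<0$, then $X$ is stable by Proposition~\ref{prop:suff}. If $\rho\ge0$,
then every $X[\eps,0]$ escapes, by Proposition~\ref{prop:nec} and comparison. So
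$X$ is not stable, by Lemma~\ref{lem:test}(iii). If $\rho>0$, then
\eqref{eq:local} and Lemma~\ref{lem:esc} show that $X$ itself escapes.
\end{proof}

\begin{corollary}\label{cor:region}
Fix bounded $0$-homogeneous death rates satisfying (M) and (R), and let
$\mathcal S$ be the set of constant birth rates $\lambda\in(0,\infty)^N$ for
which $X$ is stable. Then $\mathcal S=\{\lambda:\rho<0\}$ is an open lower set,
its boundary has Lebesgue measure zero, and $X$ escapes for every $\lambda$
outside its closure.
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:test}(iii), $\mathcal S$ is an open lower set. So its boundary
in $(0,\infty)^N$ meets each line parallel to $\one$ at most once. If
$\lambda\notin\overline{\mathcal S}$, then $\lambda-\eps\one\notin\mathcal S$
for some $\eps>0$, and Theorem~\ref{thm:stab} applies.
\end{proof}

For piecewise constant rates, the tangent walk $Y$ depends only on the cell $G$.
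Call a cell $G\ne\{0\}$ ergodic if $\bar Y$ is stable, and let $v_G$ be the mean
drift. The criterion then becomes a finite list of conditions.

\begin{corollary}
An admissible process whose rates are constant on the cells is stable if and
only if $v_G$ has a negative coordinate for every ergodic cell $G\ne\{0\}$.
\end{corollary}

\begin{proof}
The points of an ergodic cell $G$ are regular, because $Y_J$ is a function of
$\bar Y$. There $\td=v_G$, and $v_G$ vanishes outside the support of $G$.
Conversely, by Theorem~\ref{thm:field}, each value $\td(x)$ is the mean drift of
an ergodic cell with the same support as $x$.
\end{proof}

\section{Fluid limits}\label{sec:fluid}

\subsection{Convergence}

Call an admissible process $X$ \emph{critical} if it is not stable but
$X[-\eps,0]$ is stable for all small $\eps>0$. Each subsystem of $X[\alpha,0]$
is critical for at most one value of $\alpha$. So the hypothesis below holds for
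all but finitely many $\alpha$, and for almost every vector of constant birth
rates.

\begin{theorem}\label{thm:fluid}
Let $X$ be admissible, and suppose that no subsystem $X^{[J]}$, including $X$
itself, is critical.
\begin{enumerate}[(i)]
\item The maps $\Phi^+$ and $\Phi^-$ coincide and form a continuous semigroup
$\Phi$. If $y_n/n\to x$, then $X^{y_n}(nt)/n\to\Phi_t(x)$ in probability,
uniformly for $t$ in compact sets.
\item At every time $t>0$, the point $x(t)=\Phi_t(x)$ is regular or $0$, its zero
coordinates remain zero afterwards, and the right derivative of the path is
$\td(x(t))$ if $x(t)\ne0$. If $x$ is regular, this is the only Lipschitz path
from $x$ that has these properties at every $t\ge0$.
\item The process $X$ is stable if and only if $\td(x)=x$ has no regular
solution. Otherwise the solution $x^*$ is unique, and $X(t)/t\to x^*$ almost
surely.
\end{enumerate}
\end{theorem}

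\begin{proof}
\emph{Step 1: for $t>0$, the zero set $J$ of $w=\Phi_t^-(x)$ is stable.}
Suppose not. Since $X^{[J]}$ is not critical, $X^{[J]}[-2\eps,0]$ is not stable
for some small $\eps>0$. By Propositions~\ref{prop:suff} and~\ref{prop:nec},
$Z=X^{[J]}[-\eps,\beta]$ escapes for some $\beta>0$.

Start $Z$ from $0$ at time $n(t-s)$, with $s$ small. On $[n(t-s),nt]$ we have
w.o.p.\ $|Z|\le Lsn$ and $X_k\ge nw_k/2$ for $k\notin J$. Suppose that at some
moment $Z\le X_J$ and $Z_j=X_j$. By (M) and Lemma~\ref{lem:sat}, the birth rate
of $X_j$ is at least $\lambda_j(Z,nw_{J^c}/2)$, which is at least the birth rate
of $Z_j$ if $s$ is small. The death rates compare in the opposite way. So
$Z\le X_J$ throughout, and $w_J\ge s\,v^-(Z)\ne0$. This is a contradiction.

\smallskip
\emph{Step 2: a comparison principle.} Let $p$ and $q$ be Lipschitz paths in
$\R_+^N$, both starting at $x$, with the following properties.
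\begin{itemize}
\item For $t\ge0$, $p(t+s)\le\Phi_s^+(p(t))+o(s)$. If $p(t)$ vanishes on a stable
set, then $p$ vanishes on that set at all later times.
\item For $t>0$, the zero set of $q(t)$ is stable. If $q(t)\ne0$, then
$q(t+s)\ge q(t)+s\td(q(t))-o(s)$.
\end{itemize}
We claim that $p\le q$. Fix $\eps>0$, take $\sigma_0>0$ so small that
$x\le e^{\eps}q(\sigma_0)$, and put
\[
r(t)=e^{\eps(1+t)}\,q\Big(\sigma_0+\int_0^te^{-\eps(1+t')}\,dt'\Big).
\]
Suppose that $p(t)\le y:=r(t)$. The zero set of $y$ is stable, so $p$ remains
zero there. If $y\ne0$, then $y$ is regular, and \eqref{eq:local} and the
homogeneity of $\td$ give
\[
p(t+s)\le y+s\td(y)+o(s),\qquad r(t+s)\ge y+s\td(y)+\eps sy-o(s).
\]
So $p(t+s)\le r(t+s)$ for small $s$, on $\supp y$ as well. By continuation
$p\le r$. Let $\sigma_0\to0$ and then $\eps\to0$.

\smallskip
\emph{Step 3.} The paths $p(t)=\Phi_t^+(x)$ and $q(t)=\Phi_t^-(x)$ satisfy the
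hypotheses of Step~2, by Lemma~\ref{lem:phi}(iii), \eqref{eq:stay},
\eqref{eq:local} and Step~1. Hence $\Phi^+=\Phi^-$. Lemma~\ref{lem:phi} now
gives (i); for uniformity in $t$, use a finite grid of times and the Poisson
bound between them.

The properties in (ii) follow from Step~1, \eqref{eq:stay} and
\eqref{eq:local}. Any path that has them at every $t\ge0$ can serve as $p$ in
Step~2, and as $q$ until it hits $0$. So it equals $\Phi_t(x)$ until then, and
both paths stay at $0$ afterwards.

For (iii), let $x^*=\Phi_1(0)$. Then $X(t)/t\to x^*$ almost surely, by
Lemma~\ref{lem:phi}(ii) and the Borel--Cantelli lemma. By Step~1 and
Lemma~\ref{lem:test}(i), $x^*=0$ if and only if $X$ is stable. If $x^*\ne0$,
then (ii), applied to the path $tx^*$, shows that $x^*$ is regular and
$\td(x^*)=x^*$. Conversely, let $x$ be a regular solution. By uniqueness
$\Phi_t(x)=(1+t)x$, so $x=\lim_{t\to\infty}\Phi_1(x/t)=x^*$.
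\end{proof}

\subsection{A recursive test}

Theorem~\ref{thm:stab} involves all regular directions. We now show that a
single one certifies stability. No assumption on criticality is needed here.

\begin{theorem}\label{thm:one}
An admissible process $X$ is stable if and only if there is a regular $x$ such
that $\td_i(x)<0$ for all $i\in\supp x$.
\end{theorem}

\begin{proof}
Let $x$ be such a point, with zero set $J$. Since $X_J\le X^{[J]}$ and $J$ is
stable, $\Phi_T^+(\one)$ vanishes on $J$ for some $T$. So
$\Phi_T^+(\one)\le Kx$ for some $K$. By \eqref{eq:stay} and \eqref{eq:local},
$\Phi_s^+(x)\le ax$ for some $s>0$ and $a\in(0,1)$. By Lemma~\ref{lem:phi}, for
each $k$ there is a time $t$ with $\Phi_t^+(\one)\le Ka^kx$. Hence $X$ is
stable, by Lemma~\ref{lem:test}(iii).

Conversely, let $X$ be stable. For a suitable small $\alpha>0$, the process
$X[\alpha,0]$ is stable and has no critical subsystem. Its regular points are
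regular for $X$, and by \eqref{eq:local} its second vector field is at least
that of $X$. So we may assume that Theorem~\ref{thm:fluid} applies to $X$.

Let $y(t)=\Phi_t(\one)$, let $T$ be the first time when $|y(T)|=1/2$, and put
\[
\theta=\frac1{4T},\qquad x=\min_{0\le t\le T}\frac{y(t)}{1-\theta t}.
\]
Zero coordinates of $y$ remain zero, so $x$ has the same zero set as $y(T)$ and
is regular. Fix $i\in\supp x$. Since $x_i\le2/3<y_i(0)$, the minimum defining
$x_i$ is attained at some $t>0$. For small $s$ we have
$y(t-s)\ge(1-\theta t+\theta s)x$. Applying $\Phi_s$, and using homogeneity and
\eqref{eq:local}, we get
\[
(1-\theta t)x_i=y_i(t)\ge(1-\theta t+\theta s)x_i+s\td_i(x)+o(s).
\]
Thus $\td_i(x)\le-\theta x_i<0$.
\end{proof}

Applying the theorem again to the zero set of $x$, we obtain the following
description. The process is stable if and only if there is a chain
\begin{equation}\label{eq:chain}
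\emptyset=J_0\subsetneq J_1\subsetneq\dots\subsetneq J_m=[N]
\end{equation}
such that, successively for $k=1,\dots,m$, the subsystem $X^{[J_k]}$ has a
direction with support $J_k\setminus J_{k-1}$ at which its second vector field
is negative on that support. The permutations of \cite{BJL} are the chains whose
blocks are single queues.

\section{Examples}\label{sec:ex}

\subsection{Continuous rates}

\begin{example}
Let $X$ be admissible, with constant birth rates and with each $\phi_i$
continuous on $\{x_i>0\}$. Then $\td_i(x)=\lambda_i-\phi_i(x)$ for
$i\in\supp x$, and
\[
\mathcal S=\bigcup_{x\in(0,\infty)^N}\{\lambda:\lambda_i<\phi_i(x)\text{ for all }i\}.
\]
Indeed, points of the open orthant are regular, which gives one inclusion. For
the other, take $x$ from Theorem~\ref{thm:one}, with zero set $J$. By
Lemma~\ref{lem:sat} and induction on $N$, the subsystem $X^{[J]}$ has a positive
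direction $y$ of negative drift. Then $x+\kappa y$ is such a direction for $X$
when $\kappa$ is small. Sufficient conditions of this form appear in \cite{SS}.

For instance, take $\phi_i(x)=\log(1+x_i/\sum_ja_{ij}x_j)$ with $a_{ij}\ge0$ and
$a_{ii}>0$. The process is stable if and only if the matrix
$((e^{\lambda_i}-1)a_{ij})$ has spectral radius less than $1$. It escapes if the
spectral radius is greater than $1$.
\end{example}

\subsection{Load balancing between coupled processors}

\begin{example}
Consider $N$ processors. Processor $i$ has its own arrivals at rate
$\lambda_i>0$. A further stream of rate $\nu$ joins the shortest queue, ties
being split evenly. When the set of busy processors is $A\ni i$, processor $i$
works at speed $a_i(A)$, which is non-increasing in $A$. Write $a_i=a_i([N])$.
This process is admissible; the case $N=2$ is \cite[Example~4]{JS}.

We claim that it is stable if and only if there is a chain \eqref{eq:chain} such
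that
\begin{gather}
\lambda_i<a_i\quad(i\in J_1),\qquad
\nu+\sum_{i\in J_1}\lambda_i<\sum_{i\in J_1}a_i,\label{eq:jsq1}\\
\lambda_i<E\,a_i\big(J_k^c\cup\supp W_k\big)\qquad
(i\in J_{k+1}\setminus J_k,\ 1\le k<m),\label{eq:jsq2}
\end{gather}
where $W_k$ has the stationary law of $X^{[J_k]}$.

For $k\ge1$, all the flexible traffic goes to $J_k$, so \eqref{eq:jsq2} says
exactly that $\td_i<0$. In the first block we have
$\td_i\ge\lambda_i-a_i$ and $\sum\td_i=\nu+\sum(\lambda_i-a_i)$, so
\eqref{eq:jsq1} is necessary. To see that it is sufficient, take the direction
$\one$ and an outgoing face $G$. Flexible traffic reaches only the coordinates
that are minimal on $G$. Since $v_G\in\overline G$, these coordinates of $v_G$
are minimal too, so they are at most the average, which is negative. The other
coordinates equal $\lambda_i-a_i<0$.
\end{example}

\subsection{Monotonicity cannot be dropped}

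\begin{example}
Let $N=3$, with indices modulo $3$. Put $\ell=x_1+x_2+x_3$, $\theta=x/\ell$,
$b=1-54\,\theta_1\theta_2\theta_3$ and $a=1-4b^2$, and define
\[
\delta_i=K\theta_i(\theta_{i-1}-\theta_{i+1})+b\,(\tfrac13-\theta_i)+a\theta_i .
\]
Take $\phi_i=M\theta_i$ and $\lambda_i=\delta_i+M\theta_i$, with
$\lambda_i(0)=1$. Since $\delta_i=1/3$ when $\theta_i=0$, these smooth rates
satisfy (B) and (R) if $M$ is large.

We have $\delta(\one)=-\one$. If $K$ is large, every $x\ne0$ also has a
coordinate with $\delta_i(x)<0$. Indeed, $\sum_i\delta_i=a<0$ when $|b|>1/2$.
When $|b|\le1/2$, the vector multiplying $K$ has zero sum and is bounded away
from $0$. So $\delta$ satisfies the inequalities of both
Theorem~\ref{thm:stab} and Theorem~\ref{thm:one}.

However, along the solutions of $\dot x=\delta(x)$,
\[
\dot\ell=a,\qquad
\ell\,\frac d{dt}\log(\theta_1\theta_2\theta_3)
=b\Big(\sum_i\frac1{3\theta_i}-3\Big).
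\]
The last factor is positive off the diagonal. So the flow points strictly into
the cone $\{|b|\le1/4\}$, in which $\dot\ell\ge3/4$. By the exponential
martingale inequality and Gronwall's lemma, $X$ follows the flow w.o.p. Started
in the cone with $\ell=n$, it avoids $0$ and is in the cone with $\ell\ge3n/2$
at time $n$, except with probability $e^{-cn}$. Summing these probabilities
shows that $X$ is transient. This mechanism, growth along an attracting cycle,
is known for urn models \cite{FS}.

The example satisfies assumption $(A_1)$ of \cite{JS}. Theorem~3 of the arXiv
version of that paper therefore needs a further hypothesis in dimension $3$.
\end{example}

\section{Conclusions}\label{sec:concl}

For admissible rates in any dimension, the second vector field exists at every
regular direction and determines exponential ergodicity exactly. When no
subsystem is critical, it also governs the fluid limit. Its values are averages
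against stationary laws of lower-dimensional chains, which in general have no
closed form.

Two questions remain open. One is the classification of critical processes,
which are not exponentially ergodic but may still be recurrent. The other is the
case of irrational or curved discontinuities, where the tangent walk need not be
invariant under any lattice translation.

\end{document}
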